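# Exact and Nearly Uniformly Most Accurate Confidence Intervals for Local Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Jang and Candès give two confidence intervals for a kernel-weighted local quantile. One is most accurate in the limit, and the other is valid at every sample size. We ask how close a distribution-free interval can come to being uniformly most accurate *in finite samples*. The benchmark is the best valid procedure designed with knowledge of the true distribution and of the false value to be excluded.

We give an interval whose coverage is exactly $1-\alpha$ for every sample size and every continuous local distribution. Each endpoint excludes each false value with probability within $C\log^4 v/v$ of the benchmark, where $v$ is the local sample size. The constant does not depend on the distribution, kernel, bandwidth or dimension. For the median, we show that no valid procedure, exact or not, can reduce this gap to $o(1/v)$. Gaffke's interval, which is valid and first-order efficient, has a worst-case gap of order at least $v^{-1/2}$.

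## 1 Introduction

### 1.1 Motivation

Jang and Candès (2023) analyze the cholestyramine trial of Efron and Feldman (1991). For subjects with compliance near 50%, they report two 90% intervals for the local median decrease in cholesterol. Their Weighted Quantile method gives $[18.0,44.5]$, and their Quantile Rejection method gives $[18.0,47.25]$. The first method is asymptotically uniformly most accurate unbiased, but its coverage is guaranteed only in the limit. The second is always valid and can be randomized to have exact coverage, but it discards data.

The two intervals disagree about the value 46. If that value is false, how often could a valid method exclude it?

Without localization, such questions have a classical answer. The randomized sign test is uniformly most powerful, so one exact confidence bound is best against every false value, under every distribution and at every sample size (Lehmann and Romano, 2005, Chapter 3). This paper determines how much of that property survives localization.

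### 1.2 Problem statement

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. from a distribution $P$ on $\mathbb R^d\times\mathbb R$. Fix $p\in(0,1)$, a point $x_0$, a bandwidth $h$ and a bounded kernel $K\ge0$. Put
$$L=\frac{K((x_0-X)/h)}{\sup K}\in[0,1],$$
and consider only distributions with $\mathbb EL>0$. The local distribution function and the local quantile are
$$Q_Y(y)=\frac{\mathbb E[L\,\mathbf 1\{Y\le y\}]}{\mathbb EL},\qquad \theta_p=\inf\{y:Q_Y(y)\ge p\}.$$
We measure the local sample size by $v=n\,\mathbb EL^2$. For the triangular kernel and a locally flat design on the line, $v$ is one third of the expected number of points in the window.

A possibly randomized lower bound $\underline\theta$ is *valid* at level $\alpha$ if $\mathbb P(\underline\theta>\theta_p)\le\alpha$ for every $P$. In that case $\mathbf 1\{\underline\theta>\theta\}$ is a level-$\alpha$ test of the hypothesis $\theta_p\le\theta$. For a false value $\theta<\theta_p(P)$, let $\beta^*(P,\theta)$ be the supremum of the power at $P$ over all level-$\alpha$ tests of this hypothesis. Define the **regret**
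$$\operatorname{Reg}(\underline\theta;P,\theta)=\beta^*(P,\theta)-\mathbb P(\underline\theta>\theta).$$

Valid bounds can approach $\beta^*(P,\theta)$. Given a test, take $\theta'\downarrow\theta$, move the responses in $(\theta,\theta']$ to $\theta$, and report $\theta'$ if the test rejects and $-\infty$ otherwise. Hence a bound is uniformly most accurate exactly when its regret is identically zero.

The competitor defining $\beta^*$ must be valid for all distributions, but it may be tailored to $P$ and $\theta$. The regret of an upper bound is defined symmetrically.

### 1.3 Summary of key results

Section 2 introduces the Pivotal Quantile method (Algorithm 1). Its two tail errors equal their nominal values whenever $Q_Y$ has no atom at $\theta_p$, and never exceed them (Theorem 2.2).

Our main result is that both endpoints have regret at most $C\log^4v/v$, uniformly over all distributions with continuous $Q_Y$ and all false values (Theorem 2.4). The proof rests on a statistic that is exactly standard normal and tracks a sum of bounded centered variables with polylogarithmic error. It is computed without knowing their law (Proposition 2.3).

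Section 3 shows that regret of order $1/v$ is unavoidable, even for the box kernel (Theorem 3.1). So localization destroys uniform optimality, the worst-case loss is $1/v$ up to logarithms, and exact coverage costs at most those logarithms.

### 1.4 Past/related works

**Exact inference for quantiles.** Zieliński and Zieliński (2005) obtain exact intervals for ordinary quantiles from randomized order statistics. Jang and Candès note that this applies after rejection sampling. They ask whether finite-sample validity is compatible with first-order efficiency.

**Bounded means.** Testing a value of $\theta_p$ amounts to testing the mean of a bounded variable. Romano and Wolf (2000) gave valid, first-order efficient intervals for such means. Vlassis and Thomas (2026) proved that the test of Gaffke (2005) is valid, and Ming et al. (2026) proved that the resulting interval is first-order efficient in three regimes. The efficiency results we know in this literature give no rate for the regret. Section 3 shows that Gaffke's test can have regret of order $v^{-1/2}$.

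**Testing by betting.** Our recursion is a betting martingale (Waudby-Smith and Ramdas, 2024) with a randomized final decision (Ramdas and Manole, 2026). The bet itself is not ours. Voráček and Orabona (2025) aim bets at a fixed target and horizon, and Koning and van Meer (2025) track the conditional rejection probability of a fixed-sample test. The closest construction, which we cite from memory, is that of Martinez-Taboada and Ramdas (2026). They use Gaussian bets with a shared variance estimate and prove first-order efficiency. Our contributions are the coupling, the regret bound and the lower bound.

**Higher-order efficiency.** That closeness of two test statistics gives quadratic closeness of their powers is explained by Bickel, Chibisov and van Zwet (1981). Proposition 2.3 resembles the coupling of Komlós, Major and Tusnády (1975), whose construction uses the law of the summands. Our lower bound moves significance level between conditional tests, in the spirit of Boschloo (1970).

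## 2 Pivotal Quantile method

Proofs are deferred to Appendix A.

### 2.1 Method

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_u=\Phi^{-1}(u)$. Put
$$W_i(\theta)=L_i\,(p-\mathbf 1\{Y_i\le\theta\})\in[-1,1],\qquad S_t(\theta)=\sum_{i\le t}W_i(\theta).$$
The mean $\mu(\theta)=\mathbb EW_1(\theta)=\mathbb EL\cdot(p-Q_Y(\theta))$ is positive exactly when $\theta<\theta_p$.

The method follows the conditional probability that a one-sided $z$-test will reject. It updates that probability *linearly* in each new observation, which keeps its expectation fixed when $\mu(\theta)=0$.

> **Algorithm 1: Pivotal Quantile Algorithm**
>
> **Input:** data, weights $L_i$, quantile $p$, tail levels $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$.
>
> **Process:**
>
> 1. For each $t$, compute $\tilde\theta_t=\inf\{\theta:S_t(\theta)\le0\}$ and $A_t=\sum_{i\le t}W_i(\tilde\theta_t)^2$. Set $A_t=0$ if $t=0$ or $L_1=\dots=L_t=0$.
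> 2. For $t=1,\dots,n$, set $\lambda_t(0)=\lambda_t(1)=0$ and, for $0<m<1$,
> $$\lambda_t(m)=\min\Big\{m,\ 1-m,\ \frac{\phi(\Phi^{-1}(m))}{\sqrt{\hat V_t}}\Big\},\qquad \hat V_t=1+\frac{(n-t+1)(1+A_{t-1})}{t}.$$
> 3. For $u\in[0,1]$ and $\theta\in\mathbb R$, define $M_t=M_t(u,\theta)$ by
> $$M_0=u,\qquad M_t=M_{t-1}+\lambda_t(M_{t-1})\,W_t(\theta).$$
> 4. Draw an independent $U\sim\mathrm{Unif}(0,1)$ and set $\hat\theta_u=\inf\{\theta:M_n(u,\theta)<U\}\in[-\infty,\infty]$.
>
> **Output:** $[\hat\theta_{\alpha_1},\hat\theta_{1-\alpha_2}]$.

Step 1 is the variance calculation of the Weighted Quantile method, applied to the first $t$ observations. It does not involve the candidate value $\theta$.

**Lemma 2.1.**

(a) $M_n(u,\theta)\in[0,1]$ is continuous and nondecreasing in $u$, and fixes $u=0$ and $u=1$. In $\theta$ it is a nonincreasing, right-continuous step function that jumps only at responses with $L_i>0$. In particular,
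$$\{\hat\theta_u>\theta\}=\{U\le M_n(u,\theta)\}.$$

(b) $\mathbb P(\hat\theta_u>\theta)=u+\mu(\theta)\sum_{t}\mathbb E\lambda_t(M_{t-1})$.

(c) If $Q_Y$ is continuous, then almost surely, for all $t$ and $\theta$,
$$\Big|A_t-\sum_{i\le t}W_i(\theta)^2\Big|\le1+|S_t(\theta)|.\tag{1}$$

By (a), each endpoint can be found by bisection over the ordered responses.

**Theorem 2.2.** *For every $P$ and $n$,*
$$\mathbb P(\hat\theta_{\alpha_1}>\theta_p)\le\alpha_1,\qquad \mathbb P(\hat\theta_{1-\alpha_2}<\theta_p)\le\alpha_2.$$
*If $Q_Y$ is continuous at $\theta_p$, both are equalities, and the coverage is exactly $1-\alpha_1-\alpha_2$.*

### 2.2 Optimality

The next result concerns arbitrary bounded variables.

**Proposition 2.3.** *Let $W_1,\dots,W_n\in[-1,1]$ be i.i.d. with mean zero and variance $s^2$. Suppose they are adapted to a filtration $(\mathcal F_t)$, with $W_t$ independent of $\mathcal F_{t-1}$. Let $S_t$ be their partial sums, and let $A_t\ge0$ be adapted and satisfy (1). Run Steps 2 and 3, draw $U$ independently, and set*
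$$G=\min\{u:M_n(u)\ge U\},\qquad Z=\Phi^{-1}(1-G).$$
*Then $Z$ is exactly standard normal. For every $a>0$ there is a constant $C_a$ such that, whenever $w=ns^2\ge2$,*
$$\mathbb P\big(|\sqrt w\,Z-S_n|>C_a\log^2w\big)\le C_a\,w^{-a}.$$

The Neyman–Pearson test against an exponentially tilted null distribution thresholds $S_n$. Our test thresholds $Z$, and spends exactly the same level. The two can therefore disagree only when $S_n$ is near the threshold. This happens with probability about $\log^2v/\sqrt v$, and the likelihood ratio is then within about $\log^2v/\sqrt v$ of its critical value. The regret is bounded by the product of these two quantities.

**Theorem 2.4.** *For $\alpha,p\in(0,1)$ there is a constant $C=C(\alpha,p)$ with the following property. For every $n$, $d$, $K$, $x_0$, $h$, and every $P$ with continuous $Q_Y$ and $v\ge2$,*
$$\sup_{\theta<\theta_p}\operatorname{Reg}(\hat\theta_\alpha;P,\theta)\le C\,\frac{\log^4v}{v}.$$
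*The same bound holds for the upper bound $\hat\theta_{1-\alpha}$ and all $\theta>\theta_p$.*

No density is assumed, and the bandwidth may shrink with $n$ at any rate. In particular, the method attains the limiting accuracy of the Weighted Quantile method.

**Corollary 2.5.** *Fix $P$, $K$, $x_0$ and $h$, with $Q_Y$ continuous and $Q_Y'(\theta_p)>0$. Let $\sigma_*^2=\mathbb EW_1(\theta_p)^2/(\mathbb EL\cdot Q_Y'(\theta_p))^2$ be the efficiency bound of Jang and Candès. Then, for $t>0$,*
$$\mathbb P\big(\hat\theta_\alpha>\theta_p-t\sigma_*/\sqrt n\big)\to\Phi(t-z_{1-\alpha}).$$

**Remark.** The output depends on the order of the observations. One may replace $M_n$ by its average over any collection of orderings chosen independently of the data. This preserves monotonicity and every probability $\mathbb P(\hat\theta_u>\theta)$, so Theorems 2.2 and 2.4 still hold.

## 3 Unavoidable regret

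Take $p=1/2$, and suppose that $K$ attains its maximum and vanishes somewhere. The box, triangular and biweight kernels all qualify. For $x\ge0$ and $0\le\delta<1$, define $P_{x,\delta}$ as follows.

- With probability $x/(n+x)$, the covariate is a fixed point with $L=0$, and $Y=0$.
- Otherwise, the covariate is a fixed point with $L=1$, and $Y$ has density $(1+\delta)/2$ on $(0,1)$ and $(1-\delta)/2$ on $(-1,0)$.

Here $Q_Y$ is continuous, and $n-2\le v\le n$ when $x\le2$. The local median is $0$ if $\delta=0$ and positive otherwise.

The natural test conditions on the number of points in the window. A competitor who knows $x$ can gain order $1/n$ by moving level between neighboring values of that number. No single procedure can make this gain while remaining competitive at every $x$.

**Theorem 3.1.** *Let $0<\alpha<1/2$. There are $c>0$ and infinitely many $n$ such that every valid lower bound $\underline\theta$ satisfies*
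$$\sup_{0\le x\le2}\operatorname{Reg}\big(\underline\theta;P_{x,1/\sqrt n},0\big)\ge\frac cn.$$
*For the same $n$, Gaffke's test applied to the variables $1+2W_i(0)$ has power at most $\beta^*-c/\sqrt n$ at $P_{0,1/\sqrt n}$.*

Quantile Rejection loses more. For the median it retains about $n\,\mathbb EL$ points, so its asymptotic variance on the probability scale is $1/(4n\,\mathbb EL)$. The efficient value is $\mathbb EL^2/(4n(\mathbb EL)^2)$. The relative efficiency $\mathbb EL^2/\mathbb EL$ equals $2/3$ for the triangular kernel and a locally flat design, so its regret does not tend to zero there.

## 4 Discussion

One exact procedure comes within $v^{-1}\log^4v$ of every valid competitor, and the power of $v$ cannot be improved. Proposition 2.3 also gives an exact pivot for the mean of variables $\xi_i\in[0,1]$. Take $W_i=\xi_i-\theta$ and $A_t=\sum_{i\le t}(\xi_i-\bar\xi_t)^2$, which satisfies (1).

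We do not know whether the logarithms are necessary. The lower bound uses a lattice design, so smaller regret may be possible for smooth designs. Our comparisons are made endpoint by endpoint, and we do not claim that the two-sided interval is exactly unbiased. Finally, the constants are not optimized and we report no simulations, so performance in very small windows remains to be measured.

## A Deferred proofs

**Lemma A.1** (Freedman, 1975). *Suppose a martingale starts at $0$, has increments bounded by $B$ in absolute value, and has total conditional variance at most $\sigma^2$. Then, for $y>0$, its maximum absolute value exceeds $\sqrt{2\sigma^2y}+By$ with probability at most $2e^{-y}$.*

**Lemma A.2.** *If $|y|(1+|z|)\le e^{-3/2}$, then $\Phi(z)+\phi(z)y\in(0,1)$. Moreover, $F(y)=\Phi^{-1}(\Phi(z)+\phi(z)y)$ satisfies*
$$|F(y)-z|\le C|y|,\qquad |F(y)-z-y-zy^2/2|\le C(1+z^2)|y|^3,$$
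*with an absolute constant $C$.*

*Proof.* We have $F(0)=z$ and
$$F'=e^{(F^2-z^2)/2},\qquad F''=F\,F'^2,\qquad F'''=(1+2F^2)F'^3.$$
While $|F-z|\le1/(1+|z|)$, we have $F'\le e^{3/2}$. So $F$ exists and stays in this range for the stated $y$. Taylor's theorem gives both bounds. ∎

### A.1 Proof of Lemma 2.1

(a) The function $\phi\circ\Phi^{-1}$ is concave. Hence $\lambda_t$ is concave, with $0\le\lambda_t(m)\le\min(m,1-m)$. Comparing any chord with the chords from $0$ and to $1$ shows that $\lambda_t$ is 1-Lipschitz.

The map $(m,y)\mapsto m+\lambda_t(m)y$ therefore sends $[0,1]\times[-1,1]$ continuously into $[0,1]$. It is nondecreasing in both arguments and fixes $m=0$ and $m=1$. It does not depend on $\theta$, while $W_t(\theta)$ is a nonincreasing, right-continuous step function. The claims follow by induction on $t$.

(b) By (a), the probability equals $\mathbb EM_n(u,\theta)$. Each $\lambda_t(M_{t-1})$ depends only on the first $t-1$ observations, and so is independent of $W_t(\theta)$.

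(c) The claim is trivial if $L_1=\dots=L_t=0$. Otherwise, the responses with positive weight are almost surely distinct, so $-1\le S_t(\tilde\theta_t)\le0$. We have
$$W_i(\theta)^2=L_i^2\big(p^2+(1-2p)\mathbf 1\{Y_i\le\theta\}\big).$$
Since $L_i^2\le L_i$, the left side of (1) is at most
$$\sum_{i\le t}L_i\,\big|\mathbf 1\{Y_i\le\tilde\theta_t\}-\mathbf 1\{Y_i\le\theta\}\big|=|S_t(\tilde\theta_t)-S_t(\theta)|.$$
The equality holds because all the differences of indicators have the same sign. ∎

### A.2 Proof of Theorem 2.2

Since $\mu(\theta_p)\le0$, Lemma 2.1(b) gives $\mathbb P(\hat\theta_u>\theta_p)\le u$. For $\theta<\theta_p$ it gives $\mathbb P(\hat\theta_u>\theta)\ge u$. Letting $\theta\uparrow\theta_p$ yields $\mathbb P(\hat\theta_u<\theta_p)\le1-u$.

If $Q_Y$ is continuous at $\theta_p$, then $\mu(\theta_p)=0$, so $\mathbb P(\hat\theta_u>\theta_p)=u$. Also $\mathbb P(\hat\theta_u=\theta_p)=0$, because a finite $\hat\theta_u$ is a response with positive weight. The two error events are disjoint because $\hat\theta_u$ is nondecreasing in $u$. ∎

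### A.3 Proof of Proposition 2.3

Each $M_t(u)$ is a martingale, and $\{G\le u\}=\{U\le M_n(u)\}$. Thus $G$ is uniform and $Z$ is standard normal.

For the coupling, we may assume that $w$ exceeds a constant depending on $a$. In this proof $C$ depends only on $a$. Write
$$b=a+2,\qquad \ell=\log w,\qquad r_t=ts^2,\qquad V_t=w-r_t,\qquad H_t=\sum_{i\le t}W_i^2.$$

**Step 1: a typical event.** The variables $W_i$ and $W_i^2-s^2$ are bounded by $1$ and have variance at most $s^2$. Apply Lemma A.1 with $y=b\ell$ to their partial sums, taken forward from $1$ and backward from $n$. Use ranges of at most $2^j/s^2$ terms, for $0\le j\le\lceil\log_2w\rceil$.

This gives a constant $\kappa\ge2\sqrt b$ and an event $E$ with $\mathbb P(E^c)\le C\ell w^{-b}$. On $E$, for all $t$,
$$|S_t|+|H_t-r_t|\le\kappa(\sqrt{\ell r_t}+\ell),\tag{2}$$
$$|S_n-S_t|+|H_n-H_t-V_t|\le\kappa(\sqrt{\ell V_t}+\ell).\tag{3}$$

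Fix an integer $c$ with $|c|\le\kappa\sqrt{\ell w}$. Take $u=\Phi(-c/\sqrt w)$, so that $\{U\le M_n\}=\{\sqrt wZ\ge c\}$. Put
$$\zeta_t=\Phi^{-1}(M_t),\qquad \chi_t=\sqrt{V_t}\,\zeta_t,$$
so that $\chi_0=-c$. Let $\tau$ be the first $t$ at which $V_t\le\ell^3$, or $|\zeta_t|>\kappa\sqrt\ell$, or (2) fails. This is a stopping time with $1\le\tau<n$.

In Steps 2–4 we consider $1\le t\le\tau$ and abbreviate $V=V_{t-1}$ and $\zeta=\zeta_{t-1}$. Thus $V>\ell^3$ and $|\zeta|\le\kappa\sqrt\ell$.

**Step 2: the variance estimate.** Let $\rho_t=(V/\hat V_t)^{1/2}$, which is predictable. Then
$$\rho_t^{-2}=\frac1V+\frac{1+A_{t-1}}{r_t}.$$
By (1), and by (2) at time $t-1$,
$$|1+A_{t-1}-r_t|\le3+\kappa(\sqrt{\ell r_t}+\ell).$$
Call $t$ *early* if $r_t<\kappa'\ell$ and *late* otherwise, where $\kappa'$ is a sufficiently large constant. Then
$$\begin{aligned}&\text{early:}&&\rho_t^2\le r_t\le C\ell,&&V\ge w/2;\\&\text{late:}&&\rho_t\le2,&&|\rho_t-1|\le|\rho_t^2-1|\le C\big(\sqrt{\ell/r_t}+1/V\big).\end{aligned}\tag{4}$$

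**Step 3: one update.** In both cases $\rho_t(1+|\zeta|)/\sqrt V\le C/\ell$. Lemma A.2 with $y=\pm\rho_t/\sqrt V$ shows that the minimum defining $\lambda_t$ is attained by its third term.

Apply the lemma again with $y=\rho_tW_t/\sqrt V$, and use $\sqrt V-\sqrt{V_t}=s^2/(2\sqrt V)+O(s^4V^{-3/2})$. We obtain
$$\chi_t-\chi_{t-1}=\rho_tW_t+\frac{\zeta(\rho_t^2W_t^2-s^2)}{2\sqrt V}+R_t,\qquad |R_t|\le\frac{C\ell(1+\rho_t^3)(W_t^2+s^2)}V.$$
Equivalently, $\chi_t-\chi_{t-1}-W_t=D_t+B_t+R_t$, where
$$D_t=(\rho_t-1)W_t+\frac{\zeta\rho_t^2(W_t^2-s^2)}{2\sqrt V},\qquad B_t=\frac{\zeta(\rho_t^2-1)s^2}{2\sqrt V}.$$

**Step 4: summing the errors.** Comparison with harmonic sums, together with $\sum_{t=1}^n(t(n-t+1))^{-1/2}\le4$, gives
$$\sum_{\rm early}s^2\le C\ell,\qquad\sum_{\rm late}\frac{s^2}{r_t}\le C\ell,\qquad\sum_{t\le\tau}\frac{s^2}{V_{t-1}}\le C\ell,\qquad\sum_{t\le\tau}\frac{s^2}{\sqrt{r_tV_{t-1}}}\le4.\tag{5}$$

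The variables $D_t\mathbf 1\{t\le\tau\}$ are martingale differences bounded by $C\sqrt\ell$. Their conditional variances are at most $Cs^2[(\rho_t-1)^2+\ell\rho_t^4/V]$. By (4) and (5), these sum to at most $C\ell^2$. Lemma A.1 gives
$$\Big|\sum_{t\le\tau}D_t\Big|\le C\ell^{3/2}$$
except with probability $2w^{-b}$.

By (4) and (5), the late terms $|B_t|$ sum to at most $C\ell$. The early terms sum to at most $C\ell^{5/2}/\sqrt w$.

On $E$, (2) gives $\sum_{\rm early}W_t^2\le C\ell$. Also, by (3), the terms $W_t^2$ with $t\le\tau$ and $2^j<V_{t-1}\le2^{j+1}$ sum to at most $C2^j$. There are at most $C\ell$ such groups, so $\sum_{t\le\tau}W_t^2/V_{t-1}\le C\ell$. Hence
$$\sum_{t\le\tau}|R_t|\le C\ell^2+C\ell^{7/2}/w\le C\ell^2.$$

Consequently, on $E$ and outside an event of probability $2w^{-b}$,
$$|\chi_\tau-(S_\tau-c)|\le C\ell^2.\tag{6}$$

**Step 5: the final decision.** On $E$, inequality (2) never fails, so there are three cases.

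- Suppose $\zeta_\tau>\kappa\sqrt\ell$. Then (3) and (6) give $S_n\ge c-C\ell^2$. By optional stopping,
$$\mathbb P(\zeta_\tau>\kappa\sqrt\ell,\ U>M_n)=\mathbb E\big[(1-M_\tau)\mathbf 1\{\zeta_\tau>\kappa\sqrt\ell\}\big]\le w^{-b}.$$
Outside this event, $\sqrt wZ\ge c$.
- Suppose $\zeta_\tau<-\kappa\sqrt\ell$. By symmetry $S_n\le c+C\ell^2$, and $\sqrt wZ<c$ outside an event of probability $w^{-b}$.
- Otherwise $V_\tau\le\ell^3$ and $|\chi_\tau|\le\kappa\ell^2$. Then (3) and (6) give $|S_n-c|\le C\ell^2$.

Thus, on $E$ and outside an event of probability $4w^{-b}$,
$$\sqrt wZ\ge c\ \Rightarrow\ S_n\ge c-C\ell^2,\qquad\sqrt wZ<c\ \Rightarrow\ S_n\le c+C\ell^2.$$

Take a union bound over the at most $w$ admissible integers $c$. Since $Z$ is standard normal, both $\lfloor\sqrt wZ\rfloor$ and $\lfloor\sqrt wZ\rfloor+1$ are admissible except with probability $Cw^{-b}$. Applying the two implications to these integers proves the claim. ∎

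### A.4 Proof of Theorem 2.4 and Corollary 2.5

Constants now depend only on $\alpha$ and $p$, and we may assume that $v$ is large. Put $\ell=\log v$ and fix $\theta<\theta_p$. Write $W=W_1(\theta)$, $\mu=\mathbb EW>0$ and $\sigma^2=\mathbb EW^2$. Then
$$\min(p,1-p)^2\,v\le n\sigma^2\le v.$$
Let $T=\mathbf 1\{\hat\theta_\alpha>\theta\}$.

**Near values: $n\mu\le4\sqrt{v\ell}$.** Let $f(\delta)=\mathbb Ee^{-\delta W}$. We have $f'(0)=-\mu$, and $\sigma^2/e\le f''\le e\sigma^2$ on $[0,1]$. So $f'$ vanishes at some $\delta$ with
$$0<\delta\le e\mu/\sigma^2\le C\sqrt{\ell/v}\le1.$$
Taylor expansion about this point gives $f(\delta)\le1-\delta^2\sigma^2/(2e)$.

Define $dP_0=e^{-\delta W}dP/f(\delta)$. Then $\mathbb E_0W=0$, so $\theta_p(P_0)\le\theta$ and $\mathbb E_0T=\alpha$. Moreover, $w=n\,\mathbb E_0W^2$ lies between constant multiples of $v$.

The likelihood ratio of the sample is $\Lambda=f(\delta)^ne^{\delta S_n}$. It satisfies
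$$\mathbb E_0\Lambda^2=(f(\delta)f(-\delta))^n\le(\mathbb E\cosh\delta W)^{2n}\le e^{2n\delta^2\sigma^2}\le v^\gamma$$
for a constant $\gamma$.

By Lemma 2.1(c), Proposition 2.3 applies under $P_0$. Use it with $a=\gamma+2$. Put $\eta=C_a\log^2w$, and let $B$ be the event $|\sqrt wZ-S_n|>\eta$. By Cauchy–Schwarz,
$$\mathbb P_0(B)+\mathbb P(B)\le C/v.\tag{7}$$

Set $c=z_{1-\alpha}\sqrt w$, so that $T=\mathbf 1\{\sqrt wZ\ge c\}$. Set $k=f(\delta)^ne^{\delta c}$. Then $k\le\exp(C\delta\sqrt v-\delta^2v/C)$, and therefore
$$k\le C,\qquad k\delta\le C/\sqrt v.\tag{8}$$

Let $\psi$ be any level-$\alpha$ test of $\theta_p\le\theta$. Since $\mathbb E_0\psi\le\alpha=\mathbb E_0T$,
$$\mathbb E\psi-\mathbb ET\le\mathbb E_0[(\Lambda-k)(\psi-T)]\le\mathbb E_0\big[|\Lambda-k|\,\mathbf 1\{T\ne\mathbf 1\{S_n\ge c\}\}\big].$$
The contribution of $B$ to the right side is at most $\mathbb P(B)+k\mathbb P_0(B)\le C/v$.

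Outside $B$, a disagreement forces $|S_n-c|\le\eta$. Since $\delta\eta\le1$ for large $v$, we then have $|\Lambda-k|\le2k\delta\eta$. The Berry–Esseen theorem and the inequality $\mathbb E_0|W|^3\le\mathbb E_0W^2$ give
$$\mathbb P_0(|S_n-c|\le\eta)\le C\eta/\sqrt v.$$
By (8), the regret is at most $C\eta^2/v\le C\ell^4/v$.

**Far values: $n\mu>4\sqrt{v\ell}$.** By continuity, there is $\theta'\in(\theta,\theta_p)$ with $n\mu(\theta')=4\sqrt{v\ell}$. Apply the preceding construction at $\theta'$. For large $v$ we have $c+\eta\le2\sqrt{v\ell}$, so
$$\mathbb P(\hat\theta_\alpha\le\theta)\le\mathbb P(\hat\theta_\alpha\le\theta')\le\mathbb P(B)+\mathbb P\big(S_n(\theta')\le2\sqrt{v\ell}\big)\le C/v.$$
The last step uses (7) and Lemma A.1 with $y=\ell$, since $S_n(\theta')$ has mean $4\sqrt{v\ell}$ and variance at most $v$. The regret is therefore at most $C/v$.

**Upper bounds.** Almost surely, $\{\hat\theta_{1-\alpha}<\theta\}=\{-Z>z_{1-\alpha}\}$. Repeat the argument with $-W$ and $-Z$, allowing $\delta=0$ if $\mu(\theta)=0$. The distribution $P_0$ is a total variation limit of tilts with $\mathbb EW(\theta)>0$, and these have $\theta_p>\theta$. So every competing test still satisfies $\mathbb E_0\psi\le\alpha$.

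**Proof of the corollary.** At $\theta=\theta_p-t\sigma_*/\sqrt n$, we have $w/(n\,\mathbb EW_1(\theta_p)^2)\to1$ and $n\mu/\sqrt w\to t$. This is a near value for large $n$. By (7), $Z-S_n/\sqrt w\to0$ in probability under $P$. The central limit theorem completes the proof. ∎

### A.5 Proof of Theorem 3.1

Write $z=z_{1-\alpha}>0$ and $\delta=n^{-1/2}$. Retain each observation independently with probability $L_i$. Let $N$ be the number retained and $J=n-N$. Let $S$ be the number of retained responses above $0$ minus the number at or below $0$.

Under $P_{x,\delta}$ and $P_{x,0}$, the retained points are exactly those with $L_i=1$, and
$$\mathbb P_x(J=j)=\binom nj(x/n)^j(1+x/n)^{-n}.$$
The likelihood ratio between these two distributions is
$$\Lambda=(1+\delta)^{(N+S)/2}(1-\delta)^{(N-S)/2}.$$

**Step 1: the conditional sign test.** Let $\psi^\circ$ reject when $S>c_N$, and reject with probability $g_N\in(0,1]$ when $S=c_N$. Here $c_N\equiv N\pmod2$, and the constants give size $\alpha$ for $N$ fair signs.

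For a sum $S$ of $N$ fair signs, uniformly over $c\equiv N\pmod 2$,
$$\mathbb P(S>c)=1-\Phi\Big(\frac{c+1}{\sqrt N}\Big)+o(N^{-1/2}),\qquad \mathbb P(S=c)=\frac{2\phi(c/\sqrt N)}{\sqrt N}+o(N^{-1/2}).$$
See Feller (1971, Sections XV.5 and XVI.4). It follows that
$$c_N+1-2g_N=z\sqrt N+o(1).\tag{9}$$

The sequence $z\sqrt n$ diverges and its increments tend to zero. We may therefore let $n\to\infty$ through even integers along which $z\sqrt n\bmod2\to1/2$. By (9),
$$c_{n-1}=c_n+1,\qquad c_{n-2}=c_n,\qquad(g_n,g_{n-1},g_{n-2})\to(\tfrac14,\tfrac34,\tfrac14).$$
Let $k_j$ be the value of $\Lambda$ at $N=n-j$ and $S=c_{n-j}$. Then
$$k_0\to e^{z-1/2},\qquad k_1=\frac{k_0}{1-\delta},\qquad k_2=\frac{k_0}{1-\delta^2}.$$

When $x=0$, Gaffke's p-value is the nonrandomized sign-test p-value (Ming et al., 2026, Section 4.3). Its test has less power than $\psi^\circ$ by
$$k_0g_n\,\mathbb P_0(S=c_n)\sim\frac{e^{z-1/2}\phi(z)}{2\sqrt n}.$$
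Step 2 shows that $\psi^\circ$ is valid, so this proves the second assertion.

**Step 2: a better test at $x=1$.** Put $\epsilon=\phi(z)/(8\sqrt n)$. Form $\psi^*$ by changing $g_n,g_{n-1},g_{n-2}$ so that the conditional sizes at $J=0,1,2$ change by
$$-\epsilon,\qquad2\epsilon,\qquad-2\epsilon\,\frac n{n-1}.$$
The three randomization probabilities then tend to $3/16$, $7/8$ and $1/8$, so this is possible for large $n$.

Consider *any* distribution with $\theta_{1/2}\le0$. The law of $J$ is $\mathbb P_x$ for some $x\ge0$. Given $J$, the retained signs are i.i.d. and positive with probability at most $1/2$. Both tests are nondecreasing in $S$. Hence $\psi^\circ$ is valid, and the size of $\psi^*$ is at most
$$\alpha-\epsilon(1-x)^2(1+x/n)^{-n}\le\alpha.$$
So $\psi^*$ is valid as well. Its gain at $x=1$ is
$$\mathbb E_{1,\delta}(\psi^*-\psi^\circ)=(1+1/n)^{-n}\epsilon\,(2k_1-k_0-k_2)\sim\frac{\phi(z)e^{z-3/2}}{4n}.\tag{10}$$

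**Step 3: no procedure gains uniformly.** Suppose the first assertion fails. Then, along a subsequence, there are valid tests $\psi$ with regret $o(1/n)$ uniformly over $x\in[0,2]$. Replace $\psi$ by $\psi^\circ$ on $\{J>\sqrt n\}$. This changes all probabilities below by $o(n^{-2})$.

Define
$$b_j=\sqrt n\,\mathbb E_{x,0}[\psi-\psi^\circ\mid J=j],\qquad \Delta_j=\mathbb E_{x,0}\big[|\Lambda-k_j|\,|\psi-\psi^\circ|\ \big|\ J=j\big].$$
Neither depends on $x$, and both vanish for $j>\sqrt n$. Validity gives $\sqrt n\,\mathbb E_xb_J\le o(1)$.

Given $J=j$, the test $\psi^\circ$ equals $1$ where $\Lambda>k_j$ and $0$ where $\Lambda<k_j$. Therefore
$$\mathbb E_{x,\delta}(\psi-\psi^\circ)=\mathbb E_x\big[k_Jb_J/\sqrt n-\Delta_J\big].$$
For $j\le\sqrt n$, (9) gives $|c_{n-j}-c_n|\le C$, so $|k_j-k_0|\le C/\sqrt n$. Hence
$$n\,\mathbb E_{x,\delta}(\psi-\psi^\circ)\le k_0\sqrt n\,\mathbb E_xb_J+C\,\mathbb E_x|b_J|-n\,\mathbb E_x\Delta_J.\tag{11}$$

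For such $j$, each atom of $S$ has conditional null probability at most $C/\sqrt n$. Also, $\log(\Lambda/k_j)=(S-c_{n-j})\operatorname{artanh}\delta$. Thus, for all $y>0$,
$$\mathbb P_{x,0}(|\Lambda-k_j|\le y\mid J=j)\le C(y+n^{-1/2}).$$
This gives $|b_j|/\sqrt n\le C(y+n^{-1/2})+\Delta_j/y$. Optimizing over $y$ yields
$$n\Delta_j\ge b_j^2/C-C.$$

The left side of (11) is at least $-o(1)$, because $\psi^\circ$ is a valid competitor. Inserting the last bound in (11), we get, uniformly for $x\in[0,2]$,
$$\mathbb E_xb_J^2\le C,\qquad\text{and then}\qquad|\mathbb E_xb_J|\le C/\sqrt n.$$

Pass to a further subsequence along which every $b_j$ has a limit $b_j^\infty$. Under $\mathbb P_x$, the count $J$ converges to a Poisson variable with mean $x$, and the second-moment bound makes $b_J$ uniformly integrable. Therefore
$$\sum_{j\ge0}b_j^\infty\,\frac{x^j}{j!}=0\qquad\text{for all }x\in[0,2],$$
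with absolute convergence. Every $b_j^\infty$ is thus zero, and $\mathbb E_1|b_J|\to0$.

Now (11) gives $\mathbb E_{1,\delta}(\psi-\psi^\circ)\le o(1/n)$. By (10), the regret of $\psi$ at $x=1$ is at least a positive constant times $1/n$. This is a contradiction. ∎

## References

- Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. *International Statistical Review* 49.
- Boschloo, R. D. (1970). Raised conditional level of significance for the 2×2-table when testing the equality of two probabilities. *Statistica Neerlandica* 24.
- Efron, B. and Feldman, D. (1991). Compliance as an explanatory variable in clinical trials. *Journal of the American Statistical Association* 86.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability* 3.
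- Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics* 14.
- Jang, J. and Candès, E. (2023). Tight distribution-free confidence intervals for local quantile regression. arXiv:2307.08594.
- Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 32.
- Koning, N. W. and van Meer, S. (2025). Anytime validity is free: inducing sequential tests. Preprint.
- Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.
- Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. Preprint (cited from memory).
- Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.
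- Ramdas, A. and Manole, T. (2026). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. *Statistical Science*.
- Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics* 28.
- Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.
- Voráček, V. and Orabona, F. (2025). STaR-Bets: sequential target-recalculating bets for tighter confidence intervals. Preprint.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B* 86.
- Zieliński, R. and Zieliński, W. (2005). Best exact nonparametric confidence intervals for quantiles. *Statistics* 39.
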